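\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\renewcommand{\P}{\mathcal P}
\newcommand{\qed}{\hfill$\square$}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}

\title{\LARGE \bf A short proof of the high-order maximum principles for positive bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control of a positive bilinear control system is called optimal if it maximizes the spectral radius of the transition matrix at a given final time. Assuming that the optimal value~$\rho^*$ is a simple eigenvalue of the optimal transition matrix, Hochma and Margaliot derived a second-order necessary condition for bang-bang controls with finitely many arcs, and a high-order condition for the singular control~$u\equiv0$. We give short, self-contained proofs of both results under the same assumption. The proofs rest on the inequality~$\det(\rho^*I-C)\geq0$, which holds for every transition matrix~$C$ attainable at the final time, and they require expanding only one column of this determinant. No eigenvalue or eigenvector is differentiated, and no generalized inverse is needed.
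\end{abstract}

\section{Introduction}

Let~$A_0,A_1\in\R^{n\times n}$ be Metzler matrices, that is, matrices whose off-diagonal entries are nonnegative. Together with a piecewise constant signal~$\sigma:\R_+\to\{0,1\}$ they define the \emph{positive linear switched system}
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t).
\end{equation}
A basic question is whether~\eqref{eq:sw} is asymptotically stable under arbitrary switching. For~$n=2$ it suffices that all convex combinations of~$A_0$ and~$A_1$ be Hurwitz~\cite{GSM}, but this test fails for~$n=3$~\cite{FMC}. The variational approach, which goes back to Pyatnitskii and is surveyed in~\cite{M06}, treats the search for the worst switching signal as an optimal control problem. We first recall the form of this approach that Fainshil and Margaliot~\cite{FM} introduced for positive systems.

\subsection{Stability analysis: the variational approach}

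Put~$A:=(A_0+A_1)/2$ and~$B:=(A_1-A_0)/2$, and let~$\U$ be the set of measurable functions of time with values in~$[-1,1]$. The relaxation of~\eqref{eq:sw} is the \emph{positive bilinear control system}~(PBCS) $\dot x=(A+uB)x$, $u\in\U$. Its transition matrix~$C(t,u)$ solves
\[
\dot C=(A+uB)C,\qquad C(0)=I.
\]
Write~$\rho(\cdot)$ for the spectral radius. If~$\rho(C(T,u))\geq1$ for some~$T>0$ and~$u\in\U$, then repeating~$u$ periodically produces a solution that does not tend to zero. This leads to the following problem.

\begin{Problem}\label{prob}
Given~$T>0$, maximize~$\rho(C(T,u))$ over~$u\in\U$.
\end{Problem}

The matrix~$C(T,u)$ is nonnegative, so its spectral radius is one of its eigenvalues. As in~\cite{FM,HM}, we require this eigenvalue to be simple at the optimum.

\begin{Assumption}\label{ass}
The control~$u^*$ is optimal for Problem~\ref{prob}, and, with~$C^*(t):=C(t,u^*)$, the number~$\rho^*:=\rho(C^*(T))$ is an algebraically simple eigenvalue of~$C^*(T)$.
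\end{Assumption}

Let~$v^*$ and~$w^*$ be real right and left eigenvectors of~$C^*(T)$ for~$\rho^*$, scaled so that~$(w^*)'v^*=1$, where a prime denotes transposition. Define
\begin{equation}\label{eq:pq}
p(t):=C^*(t)v^*,\qquad q'(t):=(w^*)'C^*(T)\,C^*(t)^{-1}.
\end{equation}
These are the solutions of~$\dot p=(A+u^*B)p$, $p(0)=v^*$, and of~$\dot q=-(A+u^*B)'q$, $q(T)=w^*$. The first-order maximum principle~(MP) of~\cite{FM} states that, under Assumption~\ref{ass}, $u^*(t)$ equals the sign of the \emph{switching function}~$m(t):=q'(t)Bp(t)$ for almost every~$t$ with~$m(t)\neq0$.

Hochma and Margaliot~\cite{HM} added two MPs of higher order, stated below as Thms.~\ref{thm:sing} and~\ref{thm:bang}. The principal one concerns bang-bang controls. Their proof of it perturbs the switching times, following Agrachev and Gamkrelidze~\cite{AG} (see also~\cite{AS,RM}), and differentiates the transition matrix twice. It then differentiates the perturbed eigenvalue and eigenvector twice and, as in~\cite{DN}, expresses the second derivative of the eigenvalue through a Drazin inverse. We know of no other proof. For singular controls, they combine a Lie-bracket expansion of Hermes~\cite{Hermes} with the formula for the derivative of a simple eigenvalue. Calvez, Gabriel, and Gaubert~\cite{CGG} reach a closely related condition for constant controls, in the diagonalizable case, by computing the second derivative of a Floquet eigenvalue.

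The purpose of this note is to remove eigenvalue perturbation theory from these proofs. We keep the known control variations, but use optimality only through the polynomial inequality
\begin{equation}\label{eq:det}
\det\big(\rho^*I-C(T,u)\big)\geq0,\quad\text{for all }u\in\U.
\end{equation}
In a basis that starts with~$v^*$, the first column of this matrix is~$\rho^*v^*-C(T,u)v^*$. Hence~\eqref{eq:det} imposes a sign condition on the leading term of this one vector, \emph{whatever the order of that term}. Orders one and two give the bang-bang theorem, and order three gives the singular one.

The use of determinants has precedents. The first derivative of a simple eigenvalue can be computed from the characteristic polynomial; see, e.g.,~\cite{CZ}. For systems on~$\mathrm{SL}_2(\R)$, Agrachev and Motta~\cite{AM} maximize the trace in place of the leading eigenvalue, and on that group~\eqref{eq:det} is just an upper bound on the trace.

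Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:proofs} proves them without using any of the results cited above.

\section{Main results}\label{sec:main}

We follow the sign convention of~\cite{HM} for the Lie bracket: $[X,Y]:=YX-XY$.

\subsection{High-order MP for singular controls}

The first statement is~\cite[Thm.~3]{HM}.

\begin{Theorem}\label{thm:sing}
If Assumption~\ref{ass} holds with~$u^*(t)\equiv0$, then
\begin{equation}\label{eq:sing}
(w^*)'[B,[B,A]]v^*\leq0.
\end{equation}
\end{Theorem}

\subsection{Second-order MP for bang-bang controls}

Let~$0=t_0<t_1<\dots<t_k=T$ and~$r\in\{-1,1\}$, and suppose that
\begin{equation}\label{eq:bang}
u^*(t)=(-1)^{i-1}r,\quad\text{for }t\in(t_{i-1},t_i),\quad i=1,\dots,k.
\end{equation}
The $i$th arc has length~$\tau_i:=t_i-t_{i-1}$ and system matrix~$D_i:=A+(-1)^{i-1}rB$. For~$i=0,\dots,k$, let~$F_i:=C^*(t_i)\,C^*(t_1)^{-1}$ be the transition matrix from time~$t_1$ to time~$t_i$, and put
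\[
H_i:=F_i^{-1}D_iF_i,\qquad i=1,\dots,k.
\]
Since~$F_1=I$ and~$F_i=\exp(\tau_iD_i)F_{i-1}$, these are the matrices used in~\cite{HM}: with~$P:=A+rB$ and~$Q:=A-rB$,
\[
H_1=P,\qquad H_2=Q,\qquad H_3=\exp(-\tau_2Q)P\exp(\tau_2Q),\qquad\dots
\]
Finally, let
\[
\P^k:=\Big\{\alpha\in\R^k:\sum_{i=1}^k\alpha_i=0\Big\},\qquad
\Q^k:=\Big\{\alpha\in\P^k:\sum_{i=1}^k\alpha_iH_ip(t_1)=0\Big\}.
\]
The main result is the following~\cite[Thm.~4]{HM}.

\begin{Theorem}\label{thm:bang}
If Assumption~\ref{ass} holds and~$u^*$ has the form~\eqref{eq:bang}, then
\begin{equation}\label{eq:first}
q'(t_1)\sum_{i=1}^k\alpha_iH_i\,p(t_1)=0,\quad\text{for all }\alpha\in\P^k,
\end{equation}
and
\begin{equation}\label{eq:second}
q'(t_1)\sum_{1\leq i<j\leq k}\alpha_i\alpha_j[H_i,H_j]\,p(t_1)\leq0,\quad\text{for all }\alpha\in\Q^k.
\end{equation}
\end{Theorem}

\begin{Remark}
The statement in~\cite{HM} also assumes that~$t_0,\dots,t_k$ are the zeros of~$m$; we do not need this. There, $\alpha$ has an additional coordinate~$\alpha_0$, which enters none of the conditions and is therefore omitted here.~\qed
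\end{Remark}

\section{Proofs}\label{sec:proofs}

\subsection{A determinant inequality}

\begin{Proposition}\label{prop}
Let~$C_s$, for small~$s\geq0$, be real $n\times n$ matrices such that~$\rho(C_s)\leq\rho^*:=\rho(C_0)$ and~$C_s\to C_0$ as~$s\downarrow0$. Suppose that~$\rho^*$ is an algebraically simple eigenvalue of~$C_0$, with real right and left eigenvectors~$v^*,w^*$ satisfying~$(w^*)'v^*=1$. If
\begin{equation}\label{eq:lead}
C_sv^*=\rho^*v^*+s^\ell d+o(s^\ell)
\end{equation}
for some~$\ell\geq1$ and~$d\in\R^n$, then~$(w^*)'d\leq0$.
\end{Proposition}

{\sl Proof.}
The real monic polynomial~$\det(\lambda I-C_s)$ has no root in~$(\rho^*,\infty)$, so it is positive there, and~$\det(\rho^*I-C_s)\geq0$.

Work in a basis formed by~$v^*$ followed by a basis of the $C_0$-invariant hyperplane~$\{x:(w^*)'x=0\}$. The first coordinate of any vector~$x$ is then~$(w^*)'x$, and~$C_0$ takes the block form~$\operatorname{diag}(\rho^*,N)$. As~$\rho^*$ is simple, $\det(\lambda I-N)$ has no root in~$[\rho^*,\infty)$, so~$\det(\rho^*I-N)>0$. (For~$n=1$ this empty determinant is~$1$.)

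By~\eqref{eq:lead}, the first column of~$\rho^*I-C_s$ represents the vector~$-s^\ell d+o(s^\ell)$. The other columns converge to those of~$\rho^*I-C_0$. Dividing the first column by~$s^\ell$ gives
\[
0\leq\lim_{s\downarrow0}\frac{\det(\rho^*I-C_s)}{s^\ell}
=\det\begin{bmatrix}-(w^*)'d&0\\ \ast&\rho^*I-N\end{bmatrix}
=-(w^*)'d\,\det(\rho^*I-N).
\]
Hence~$(w^*)'d\leq0$.~\qed

Below, $C_s$ is always the transition matrix at time~$T$ of a control in~$\U$, it depends continuously on~$s$, and~$C_0=C^*(T)$. By Assumption~\ref{ass}, only~\eqref{eq:lead} then remains to be checked.

\subsection{Proof of Thm.~\ref{thm:sing}}

The matrix~$A$ commutes with~$C^*(T)=\exp(TA)$, whose right and left eigenspaces for~$\rho^*$ are one-dimensional. Thus~$Av^*=\mu v^*$ and~$(w^*)'A=\mu(w^*)'$, with~$\mu=(w^*)'Av^*$. Replacing~$A$ by~$A-\mu I$ multiplies every~$C(T,u)$ by~$\exp(-\mu T)$, and affects neither Assumption~\ref{ass} nor~\eqref{eq:sing}. We may therefore assume that
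\[
Av^*=0,\qquad(w^*)'A=0,\qquad\rho^*=1.
\]

Put~$X:=A+B$ and~$Y:=A-B$. Apply the control values~$0,1,-1,1$ for the durations~$T-4s,s,2s,s$; up to sign, this is the variation used in~\cite{HM}. The transition matrix is~$C_s=\exp(sX)\exp(2sY)\exp(sX)\exp((T-4s)A)$. Multiplying the power series and using~$X+Y=2A$ gives
\[
\exp(sX)\exp(2sY)\exp(sX)=I+4sA+8s^2A^2+s^3R+O(s^4),
\]
where
\[
R:=\tfrac43X^3+X^2Y+2XYX+YX^2+2XY^2+2Y^2X+\tfrac43Y^3.
\]
Hence~$C_sv^*=v^*+s^3Rv^*+O(s^4)$, and Prop.~\ref{prop} with~$\ell=3$ yields~$(w^*)'Rv^*\leq0$. A factor~$X$ adjacent to~$(w^*)'$ or~$v^*$ acts as~$B$, and such a factor~$Y$ acts as~$-B$. Therefore, term by term,
\begin{align*}
(w^*)'Rv^*&=(w^*)'B\big(\tfrac43X-X+2Y-X-2Y-2Y+\tfrac43Y\big)Bv^*\\
&=-\tfrac43(w^*)'BABv^*.
\end{align*}
Since~$[B,[B,A]]=AB^2-2BAB+B^2A$, this equals~$\tfrac23(w^*)'[B,[B,A]]v^*$, and~\eqref{eq:sing} follows.~\qed

\subsection{Proof of Thm.~\ref{thm:bang}}

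Fix~$\alpha\in\P^k$, and put
\[
S:=\sum_i\alpha_iH_i,\qquad K:=\sum_{i<j}\alpha_i\alpha_j[H_i,H_j].
\]
Change the length of the $i$th arc of~$u^*$ to~$\tau_i+s\alpha_i$. For small~$s$ the new lengths are positive and add up to~$T$, so they define a control in~$\U$. Let~$C_s$ be its transition matrix at time~$T$. As~$\exp(\tau_iD_i)=F_iF_{i-1}^{-1}$, the $i$th arc contributes the factor
\[
\exp((\tau_i+s\alpha_i)D_i)=\exp(s\alpha_iD_i)F_iF_{i-1}^{-1}=F_i\exp(s\alpha_iH_i)F_{i-1}^{-1}.
\]
The product of these factors telescopes:
\[
C_s=F_k\exp(s\alpha_kH_k)\cdots\exp(s\alpha_1H_1)F_0^{-1}.
\]
In the product of exponentials, the coefficient of~$s$ is~$S$, and that of~$s^2$ is
\[
\tfrac12\sum_i\alpha_i^2H_i^2+\sum_{i<j}\alpha_i\alpha_jH_jH_i=\tfrac12(S^2+K).
\]
By~\eqref{eq:pq}, we have $F_0^{-1}v^*=p(t_1)$, $F_kp(t_1)=\rho^*v^*$, and~$(w^*)'F_k=q'(t_1)$. In particular,
\begin{equation}\label{eq:exp}
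C_sv^*=\rho^*v^*+sF_kSp(t_1)+\tfrac12s^2F_k(S^2+K)p(t_1)+O(s^3).
\end{equation}

Prop.~\ref{prop} with~$\ell=1$ gives~$q'(t_1)Sp(t_1)\leq0$. The same applies to~$-\alpha$, which proves~\eqref{eq:first}.

If~$\alpha\in\Q^k$, then~$Sp(t_1)=0$, and hence also~$S^2p(t_1)=0$. Now~\eqref{eq:exp} reads
\[
C_sv^*=\rho^*v^*+\tfrac12s^2F_kKp(t_1)+O(s^3),
\]
and Prop.~\ref{prop} with~$\ell=2$ gives~$q'(t_1)Kp(t_1)\leq0$, which is~\eqref{eq:second}.~\qed

The last step needs the whole first-order vector in~\eqref{eq:exp} to vanish, and not only its inner product with~$w^*$. The following example shows why, and so explains the role of~$\Q^k$.

\begin{Example}
For~$0\leq s<1$, the matrix
\[
C_s=\begin{bmatrix}1+s^2&s\\-s&0\end{bmatrix}
\]
has eigenvalues~$1$ and~$s^2$, so~$\rho(C_s)=\rho(C_0)=1$. Here~$v^*=w^*=\begin{bmatrix}1&0\end{bmatrix}'$, and
\[
C_sv^*=v^*+s\begin{bmatrix}0\\-1\end{bmatrix}+s^2\begin{bmatrix}1\\0\end{bmatrix}.
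\]
The coefficient of~$s$ is orthogonal to~$w^*$ but nonzero, and the coefficient of~$s^2$ has a \emph{positive} inner product with~$w^*$.~\qed
\end{Example}

\section{Conclusions}

When the optimal spectral radius is a simple eigenvalue, both high-order MPs of Hochma and Margaliot follow from the sign of~$\det(\rho^*I-C)$ and the Taylor expansion of the single vector~$Cv^*$. One limit argument covers orders one, two, and three, and it requires no regularity of the perturbed eigenvalues or eigenvectors. The Metzler property served only to guarantee that the spectral radius is an eigenvalue, so the proofs apply to any real matrices~$A$ and~$B$ for which Assumption~\ref{ass} holds. Simplicity is essential to the argument, as it is what makes the cofactor~$\det(\rho^*I-N)$ nonzero. Like~\cite{HM}, this note does not treat a multiple eigenvalue.

\end{document}
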